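# SENSITIVITY RELATIONS FOR THE DISCONTINUOUS VALUE FUNCTION OF CONTROL PROBLEMS WITH INTERMEDIATE, FINAL AND PATHWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bolza problems with locally Lipschitz data, measurable in time, subject to intermediate and final constraints given by arbitrary sets and to a pathwise inequality constraint. No controllability, convexity or calmness is assumed, so the value function may be discontinuous, or finite only on a set with empty interior. For such problems with inequality constraints, sensitivity relations have been obtained through an auxiliary Lipschitz function. We prove them for the value function itself. Every optimal process, normal or abnormal, has a co-state that is normal to the epigraph of the value function, for a cone of Campa–Degiovanni type which reduces to Clarke's in the Lipschitz case. The relation in time and state holds almost everywhere. With the same co-state, the relation in the state holds at every time that is not an atom of the pathwise multiplier. Both statements are false for Clarke's normal cone. The relations for the auxiliary function follow from the same general theorem.

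**Mathematics Subject Classification.** 49K15, 49L20, 49J52.

**Keywords and phrases:** State constraints, maximum principle, dynamic programming, discontinuous value function, sensitivity relations.

## 1. INTRODUCTION

This paper relates the co-state of the Pontryagin maximum principle (PMP) to the value function of a constrained control problem, when that function has no regularity. Given times $0=t_0<t_1<\dots<t_m=T$ and an initial condition $(t,x)$, the problem reads:

$$
\begin{aligned}
\text{Minimize }\ &\varphi(\mathbf x(T))+\int_t^T\ell(s,\mathbf x(s),\mathbf u(s))\,ds\\
\text{subject to }\ &\dot{\mathbf x}(s)=f(s,\mathbf x(s),\mathbf u(s)),\quad \mathbf u(s)\in U\ \text{ a.e.},\quad \mathbf x(t)=x,\\
&g_i(\mathbf x(t_i))\in Q_i\quad\text{whenever }t_i\ge t,\\
&h(s,\mathbf x(s))\le0\quad\text{for }s\in[t,T].
\end{aligned}\tag{1.1}
$$

Its optimal value is denoted by $\vartheta(t,x)$.

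Without state constraints, $\vartheta$ is locally Lipschitz. Clarke and Vinter [8] and Vinter [12] showed that an optimal trajectory $\bar{\mathbf x}$ then has a co-state satisfying, respectively,

$$
\mathbf p(t)\in\partial_x\vartheta(t,\bar{\mathbf x}(t))\ \text{ a.e.},\qquad\text{and}\qquad
(\mathcal H,\mathbf p(t))\in\partial_{t,x}\vartheta(t,\bar{\mathbf x}(t)).\tag{1.2}
$$

Here $\partial$ is Clarke's generalized gradient and $\mathcal H$ is the maximized Hamiltonian along the extremal. Pathwise constraints are treated in [2, 6, 9]. In particular, Bettiol, Frankowska and Vinter [2] obtain both inclusions for one co-state, under controllability conditions that keep $\vartheta$ Lipschitz. Under additional regularity of the dynamics, and without pathwise constraints, proximal or Fréchet sub- and supergradients are also known to propagate along optimal trajectories; see [5] and, for a possibly non-Lipschitz minimum time function, [11].

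When controllability fails, $\vartheta$ may be discontinuous and take the value $+\infty$. Bokanowski, Désilles and Zidani [3] deal with intermediate and final inequality constraints by replacing $\vartheta$ with the auxiliary function $w(t,x,z)$ of [1], which is locally Lipschitz between the times $t_i$. Under a convexity assumption, they prove analogues of (1.2) for $w$ ([3], Thm. 3.4). Hermosilla and Zidani [10] obtain relations of this kind for a maximum running cost, and hence for pathwise constraints.

These results leave aside the extension of (1.2) to $\vartheta$ itself. The difficulty is noted in [8] and again in [3], where the choice of a suitable sub-differential is left open. Moreover, the relations for $w$ carry no information in presence of an equality constraint, since they are then satisfied by $\mathbf p\equiv0$ with a zero cost multiplier (see the comments in Section 3).

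We make three contributions.

1. We extend both relations (1.2) to $\vartheta$, for every optimal process of (1.1), under Lipschitz and growth assumptions on the data only (Theorem 3.1). The gradient is replaced by a normal cone to the epigraph. For locally closed sets, this is the cone introduced by Campa and Degiovanni [4] in critical point theory. The relation in $(t,x)$ holds almost everywhere, and everywhere if $f$ and $\ell$ are continuous. The relation in $x$ holds at every time outside the atoms of the pathwise multiplier.
2. We show that Clarke's normal cone cannot be used instead, even for polynomial data and one final inequality constraint (Proposition 3.4).
3. The general theorem behind these results also gives the relations of [3] for $w$, with pathwise constraints and without convexity (Theorem 3.3).

As in [8, 12], we enlarge the class of variations using information on the value function. The perturbed costs of those papers require Lipschitz continuity. We instead build trajectories backward in time and deform them continuously inside the epigraph. Multipliers are then obtained by mollification and Brouwer's theorem, a technique due to Warga [13, 14].

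Section 2 contains the preliminaries and assumptions, and Section 3 the main results. Section 4 presents three examples. Section 5 proves a general theorem on backward invariant sets, from which the main results are deduced in Section 6.

## 2. SETTING OF THE PROBLEM. HYPOTHESES

### 2.1. Notations and preliminary results

We write $\mathbb B(e;\delta)$ for a closed Euclidean ball. The symbol $\partial$ denotes Clarke's generalized gradient or Jacobian, and $T^C_S$, $N^C_S$ denote Clarke's cones. For a locally Lipschitz map $c$, the multifunction $\partial c$ is upper semicontinuous with compact convex values, and $\partial\langle\nu,c\rangle(y)=\partial c(y)^\top\nu$; see [7], Section 2.6. For a locally Lipschitz function $h(t,y)$ we set

$$
\Gamma_\varepsilon(t,y):=\overline{\operatorname{co}}\bigcup_{|s-t|+\|y'-y\|\le\varepsilon}\partial_yh(s,y'),\qquad
\bar\partial_yh(t,y):=\bigcap_{\varepsilon>0}\Gamma_\varepsilon(t,y).
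$$

If $h$ is $C^1$, then $\bar\partial_yh=\{\nabla_yh\}$.

**Definition 2.1.** Let $S\subset\mathbb R^n$ and $e\in S$. A vector $v$ belongs to $D_S(e)$ if there are $\delta>0$ and a continuous map $\Theta:[0,\delta]\times\mathbb B(e;\delta)\to\mathbb R^n$ such that

$$
\|\Theta(\alpha,y)-y-\alpha v\|\le\alpha,\qquad\text{and}\qquad y\in S\ \Longrightarrow\ \Theta(\alpha,y)\in S.\tag{2.1}
$$

The tangent and normal cones to $S$ at $e$ are

$$
T_S(e):=\{v\mid Rv\in D_S(e)\ \ \forall R>0\},\qquad
N_S(e):=\{p\mid\langle p,v\rangle\le0\ \ \forall v\in T_S(e)\}.
$$

For an extended-valued function $\phi$ finite at $y$, we put $\partial^*\phi(y):=\{p\mid(p,-1)\in N_{\operatorname{epi}\phi}(y,\phi(y))\}$.

Thus $v\in T_S(e)$ means that (2.1) can be achieved with error $\varepsilon\alpha$, for every $\varepsilon>0$. For locally closed $S$, these are the cones of Campa and Degiovanni [4]. Their deformations are only defined for $y\in S$, but the quotient $(\Theta(\alpha,y)-y)/\alpha$ can then be extended by Tietze's theorem. Directly from the definition,

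$$
v\in D_S(e)\ \Longrightarrow\ v\in D_S(e')\quad\text{for all }e'\in S\text{ close to }e.\tag{2.2}
$$

**Lemma 2.2.** *Let $S$ be closed near $e\in S$. Then $N^C_S(e)\subset N_S(e)$, with equality in each of the following cases:*

*(a) $T^C_S(e)$ has nonempty interior;*

*(b) every point close to $e$ has a unique nearest point in $S$, as happens for convex sets, prox-regular sets and $C^2$ submanifolds.*

*In particular, if $\phi$ is Lipschitz near $y$, then $\partial^*\phi(y)=\partial\phi(y)$ and*

$$
N_{\operatorname{epi}\phi}(y,\zeta)\subset\{q\,(p,-1)\mid q\ge0,\ p\in\partial\phi(y)\}\qquad\forall\zeta\ge\phi(y).\tag{2.3}
$$

*Proof.* If $v\in T_S(e)$, then $\operatorname{dist}(y+\alpha v,S)=o(\alpha)$ as $\alpha\downarrow0$ and $y\to e$ in $S$. Hence $T_S(e)\subset T_S^C(e)$.

In case (a), every $v\in\operatorname{int}T^C_S(e)$ is hypertangent ([7], Thm. 2.5.8). This means that $\Theta(\alpha,y)=y+\alpha v$ satisfies (2.1) for small $\delta$. So $\operatorname{int}T^C_S(e)\subset T_S(e)$, and the polar cones agree.

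In case (b), the nearest point map $\Pi$ is continuous near $e$. For $v\in T^C_S(e)$, put $\Theta(\alpha,y):=y-\Pi(y)+\Pi(\Pi(y)+\alpha v)$. This map preserves $S$, and for small $\delta$ we have $\|\Theta(\alpha,y)-y-\alpha v\|=\operatorname{dist}(\Pi(y)+\alpha v,S)\le\alpha$. Thus $T^C_S(e)\subset T_S(e)$.

The last assertions follow from (a), the normal cone being $\{0\}$ at interior points. $\square$

The next lemma is a variant of the open mapping arguments of [14]. For $r>0$, set $\Delta_r:=\{a\in\mathbb R^K\mid a_k\ge0,\ \sum_ka_k\le r\}$.

**Lemma 2.3.** *Let $\Psi$ be an $\mathbb R^n$-valued map of class $C^2$ near $\Delta_r$, and let $\widetilde\Psi:\Delta_r\to\mathbb R^n\setminus\{0\}$ be continuous. Suppose that*

$$
\|\Psi(0)\|+\|\widetilde\Psi(a)-\Psi(a)\|\le\kappa r\qquad\forall a\in\Delta_r.
$$

*Then there are $a\in\Delta_r$ and a unit vector $\Lambda$ with $\langle\Lambda,\partial_k\Psi(a)\rangle\ge-\kappa$ for all $k$.*

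*Proof.* Suppose not. Then the Lipschitz functions $W_k(a,\Lambda):=\max\{0,-\kappa-\langle\Lambda,\partial_k\Psi(a)\rangle\}$ have a positive sum on $\Delta_r\times\{\|\Lambda\|=1\}$. Let $\mathbf a(s;\Lambda)$, $0\le s\le r$, solve

$$
\dot{\mathbf a}_k=\frac{W_k(\mathbf a,\Lambda)}{\sum_jW_j(\mathbf a,\Lambda)},\qquad\mathbf a(0)=0.
$$

This solution is continuous in $(s,\Lambda)$, and $\mathbf a(s;\Lambda)\in\Delta_s$. Along it, $\frac d{ds}\langle\Lambda,\Psi(\mathbf a)\rangle<-\kappa$. Therefore

$$
\langle\Lambda,\widetilde\Psi(\mathbf a(r;\Lambda))\rangle<0\qquad\text{for every unit vector }\Lambda.\tag{2.4}
$$

The formula $\Phi(s\Lambda):=\widetilde\Psi(\mathbf a(sr;\Lambda))$, $0\le s\le1$, defines a continuous nonvanishing map on the closed unit ball. By Brouwer's theorem, $\Phi/\|\Phi\|$ has a fixed point. This point is a unit vector, and it contradicts (2.4). $\square$

### 2.2. The control problem and its value functions

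A control is a measurable map $\mathbf u:[0,T]\to U$. We assume the following.

**(H₀)** $U$ is a nonempty compact subset of a Euclidean space.

**(H₁)** The map $(f,\ell):[0,T]\times\mathbb R^d\times U\to\mathbb R^d\times\mathbb R$ is measurable in $t$ and continuous in $(x,u)$. It is locally Lipschitz in $x$, uniformly in $(t,u)$, and its norm is at most $c(1+\|x\|)$ for some constant $c$.

**(H₂)** The maps $\varphi:\mathbb R^d\to\mathbb R$, $g_i:\mathbb R^d\to\mathbb R^{n_i}$ and $h:[0,T]\times\mathbb R^d\to\mathbb R$ are locally Lipschitz. The sets $Q_i\subset\mathbb R^{n_i}$ are arbitrary.

The absence of a pathwise constraint corresponds to $h\equiv-1$. The problem of [3] is obtained by taking in addition $Q_i=(-\infty,0]$.

The co-state and the value function jump at the times $t_i$. To keep track of both sides, we use the set of *dates*

$$
\mathbb T:=\{t,\ t^+\mid t\in[0,T]\},\qquad\text{ordered by } s<s^+<t<t^+\ \text{ for } s<t.
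$$

The time underlying a date $\sigma$ is denoted by $\underline\sigma$. For a continuous arc we write $\mathbf x(\sigma):=\mathbf x(\underline\sigma)$. The set of times $\{s\ge\sigma\}$ is $[t,T]$ if $\sigma=t$, and $(t,T]$ if $\sigma=t^+$.

For a date $\sigma\le T$, let $\vartheta(\sigma,x)\in\mathbb R\cup\{+\infty\}$ be the infimum in (1.1) for the initial condition $(\underline\sigma,x)$, when only the constraints at times $s\ge\sigma$ are imposed. In particular, $\vartheta(t_i^+,\cdot)$ ignores the $i$-th constraint. We set

$$
\operatorname{epi}\vartheta:=\{(t,x,z)\in[0,T]\times\mathbb R^d\times\mathbb R\mid\vartheta(t,x)\le z\}.
$$

When all $Q_i=(-\infty,0]$, the auxiliary value function of [1, 3] is

$$
w(\sigma,x,z):=\inf_{\mathbf u}\max\Big\{\varphi(\mathbf x(T))+\int_{\underline\sigma}^T\ell(s,\mathbf x,\mathbf u)\,ds-z,\ \ \max_{t_i\ge\sigma}g_i(\mathbf x(t_i)),\ \ \sup_{s\ge\sigma}h(s,\mathbf x(s))\Big\}.
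$$

Here $\mathbf x$ is the trajectory of $\mathbf u$ with $\mathbf x(\sigma)=x$, and the last term is omitted if there is no pathwise constraint. By Gronwall's lemma, the maximum is locally Lipschitz in the initial data, uniformly in $\mathbf u$, as long as the initial time crosses no $t_i$. Hence each $w(\sigma,\cdot,\cdot)$ is locally Lipschitz, and so is $w$ on each $(t_{i-1},t_i)\times\mathbb R^{d+1}$.

With the sign conventions of [3], the Hamiltonians are

$$
H(t,x,u,p,p_z):=-\langle p,f(t,x,u)\rangle+p_z\,\ell(t,x,u),\qquad
\mathcal H(t,x,p,p_z):=\max_{u\in U}H(t,x,u,p,p_z).
$$

## 3. MAIN RESULTS

In this section, $(\bar{\mathbf x},\bar{\mathbf u})$ is any optimal process of (1.1) for the initial condition $(0,x_0)$, and

$$
\bar{\mathbf z}(t):=\varphi(\bar{\mathbf x}(T))+\int_t^T\ell(s,\bar{\mathbf x}(s),\bar{\mathbf u}(s))\,ds.
$$

By the principle of optimality, $\bar{\mathbf z}(\sigma)=\vartheta(\sigma,\bar{\mathbf x}(\sigma))$ for all $\sigma\le T$.

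**Theorem 3.1.** *Assume (H₀)–(H₂). There exist $\lambda_0\ge0$, vectors $\nu_i\in N_{Q_i}(g_i(\bar{\mathbf x}(t_i)))$, a nonnegative measure $\mu$ supported in $\{t\mid h(t,\bar{\mathbf x}(t))=0\}$, and a co-state $\mathbf p$ of bounded variation, with the following properties.*

*(i) Non-triviality:* $\ \lambda_0+\sum_{i=1}^m\|\nu_i\|+\mu([0,T])=1$.

*(ii) Co-state equation: for every date $\sigma\le T$,*

$$
\mathbf p(\sigma)=\lambda_0\gamma_0+\sum_{i\ge1:\ t_i\ge\sigma}\gamma_i+\int_{\{s\ge\sigma\}}\boldsymbol\gamma(s)\,d\mu(s)-\int_{\underline\sigma}^T\boldsymbol\beta(s)\,ds.
$$

*Here $\gamma_0\in\partial\varphi(\bar{\mathbf x}(T))$ and $\gamma_i\in\partial\langle\nu_i,g_i\rangle(\bar{\mathbf x}(t_i))$. The functions $\boldsymbol\gamma$ and $\boldsymbol\beta$ are measurable, with*

$$
\boldsymbol\gamma(s)\in\bar\partial_xh(s,\bar{\mathbf x}(s))\ \ \mu\text{-a.e.},\qquad
\boldsymbol\beta(s)\in\partial_xH(s,\bar{\mathbf x}(s),\bar{\mathbf u}(s),\mathbf p(s),-\lambda_0)\ \text{ a.e.}
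$$

*(iii) Maximum condition: for a.e. $t$,*

$$
H(t,\bar{\mathbf x}(t),\bar{\mathbf u}(t),\mathbf p(t),-\lambda_0)=\mathcal H(t,\bar{\mathbf x}(t),\mathbf p(t),-\lambda_0).
$$

*(iv) General sensitivity relation: the inclusion*

$$
\big(\mathcal H(\underline\sigma,\bar{\mathbf x}(\sigma),\mathbf p(\sigma),-\lambda_0),\ \mathbf p(\sigma),\ -\lambda_0\big)\in N_{\operatorname{epi}\vartheta}\big(\underline\sigma,\bar{\mathbf x}(\sigma),\bar{\mathbf z}(\sigma)\big)\tag{3.1}
$$

*holds for almost every time $\sigma\in[0,T]$. If $f$ and $\ell$ are continuous, it holds for every date $0^+\le\sigma\le T$.*

*(v) Partial sensitivity relation: for $\sigma=0$ and for every date $\sigma\le T$ with $\mu(\{\underline\sigma\})=0$,*

$$
(\mathbf p(\sigma),-\lambda_0)\in N_{\operatorname{epi}\vartheta(\sigma,\cdot)}\big(\bar{\mathbf x}(\sigma),\bar{\mathbf z}(\sigma)\big).\tag{3.2}
$$

*Without a pathwise constraint, (3.2) therefore holds at every date $\sigma\le T$.*

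*(vi) Suppose in addition that a locally Lipschitz function $\psi$ satisfies $\psi\le\vartheta(0,\cdot)$ near $x_0$, with equality at $x_0$. Then the multipliers in (i)–(v) can be chosen with $\mathbf p(0)\in\lambda_0\partial\psi(x_0)$.*

Consider the following condition, which does not involve the dynamics:

$$
0\notin\partial\langle\nu,g_i\rangle(\bar{\mathbf x}(t_i))\qquad\text{for all }i\text{ and all }\nu\in N_{Q_i}(g_i(\bar{\mathbf x}(t_i)))\setminus\{0\}.\tag{3.3}
$$

It holds when each $g_i$ is the identity, or a $C^1$ submersion.

**Corollary 3.2.** *Assume (H₀)–(H₂) and (3.3), with $m=1$ and no pathwise constraint. If a function $\psi$ as in (vi) exists, then the multipliers can be rescaled so that $\lambda_0=1$ and*

$$
\mathbf p(t)\in\partial^*_x\vartheta(t,\bar{\mathbf x}(t))\quad\forall t\in[0,T],\qquad
\big(\mathcal H(t,\bar{\mathbf x}(t),\mathbf p(t),-1),\mathbf p(t)\big)\in\partial^*_{t,x}\vartheta(t,\bar{\mathbf x}(t))\quad\text{a.e.}
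$$

The next result concerns the auxiliary function. Its multipliers need not be those of Theorem 3.1.

**Theorem 3.3.** *Assume (H₀)–(H₂), with $Q_i=(-\infty,0]$ for all $i$. There are multipliers satisfying (i)–(iii) of Theorem 3.1 such that, with*

$$
\mathbf q(\sigma):=\lambda_0+\sum_{i\ge1:\ t_i\ge\sigma}\nu_i+\mu(\{s\ge\sigma\}),
$$

*the following relations hold:*

$$
\big(\mathcal H(t,\bar{\mathbf x}(t),\mathbf p(t),-\lambda_0),\mathbf p(t),-\lambda_0\big)\in\mathbf q(t)\,\partial_{t,x,z}w(t,\bar{\mathbf x}(t),\bar{\mathbf z}(t)),\tag{3.4}
$$

$$
(\mathbf p(\sigma),-\lambda_0)\in\mathbf q(\sigma)\,\partial_{x,z}w(\sigma,\bar{\mathbf x}(\sigma),\bar{\mathbf z}(\sigma)).\tag{3.5}
$$

*Relation (3.4) holds for a.e. $t$, and for all $t\notin\{t_0,\dots,t_m\}$ if $f$ and $\ell$ are continuous. Relation (3.5) holds for $\sigma=0$ and for every date $\sigma\le T$ with $\mu(\{\underline\sigma\})=0$.*

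Finally, the cone in Theorem 3.1 cannot be replaced by Clarke's.

**Proposition 3.4.** *(a) There is a Mayer problem with polynomial data, convex velocity sets and one final inequality constraint, and an optimal process with a unique multiplier, for which (3.1) and (3.2) fail on a whole time interval when $N$ is replaced by $N^C$.*

*(b) There is a Mayer problem with a closed target, and an optimal process, for which this failure occurs for every multiplier. It persists when $N_S$ is replaced by $N^C_S-N^C_{S'}$, where $S$ is the epigraph and $S'$ is the closure of its complement.*

**Comments.** By Lemma 2.2, relations (3.1) and (3.2) involve Clarke's cone wherever the epigraph is locally closed and either epi-Lipschitzian or prox-regular. In the unconstrained case they give (1.2) with a single co-state.

Without a pathwise constraint, (3.4) and (3.5) are the relations of [3], Theorem 3.4, where the version of (3.4) at every time is read for time-continuous data. The convexity assumption (H₄) of that paper is not needed. Moreover, (3.5) holds at all dates, rather than almost everywhere and at the times $t_i$.

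To see what is gained by working with $\vartheta$, suppose that an equality constraint at time $t_j$ is written as $g_j\le0$ with $g_j\ge0$, as the setting of [3] requires. Then $w\ge0$ up to the date $t_j$, with equality along the optimal trajectory. Zero therefore belongs to the generalized gradients of $g_j$ and $w$ there, and Theorem 3.3 is satisfied by $\nu_j=1$, $\mathbf p\equiv0$, with all other multipliers zero. In Theorem 3.1 the equality is kept as such. Under (3.3), and without a pathwise constraint, (i) and (ii) then force $(\lambda_0,\mathbf p)\not\equiv0$.

For pathwise constraints, (i) is the usual non-triviality condition. It does not exclude the known degeneracy that can occur when $h(0,x_0)=0$.

## 4. THE CASE OF MAYER PROBLEMS WITH A FINAL CONSTRAINT: THREE EXAMPLES

In this section $m=1$, $\ell\equiv0$, $x_0=0$, and there is no pathwise constraint. The process under study is $\bar{\mathbf x}\equiv0$, $\bar{\mathbf u}\equiv0$.

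We start with an observation. Let $\kappa\ge0$ be a $C^1$ function with $\kappa(\bar y)=0$, so that $\nabla\kappa(\bar y)=0$, and set

$$
S=\{(x_1,y)\mid|x_1|\ge\kappa(y)\},\qquad S''=\{(x_1,y)\mid|x_1|\le\kappa(y)\}.\tag{4.1}
$$

Replacing $y$ by $y+\alpha v$ changes $\kappa$ by $o(\alpha)$ as $(y,\alpha)\to(\bar y,0)$. In either set, this can be compensated by changing $x_1$ by $o(\alpha)$. Thus every vector $(0,v)$ is Clarke tangent to both sets at $(0,\bar y)$, and *both Clarke normal cones are contained in the $x_1$-axis*.

*Proof of Proposition 3.4.* (a) Take $d=2$, $T=2$, $U=[-1,1]$, $Q_1=(-\infty,0]$, and

$$
f(x,u)=(0,u),\qquad\varphi(x)=x_2^2(1-x_2),\qquad g_1(x)=(x_2-1)^3-x_1^2.
$$

The constraint reads $x_2\le1+|x_1|^{2/3}$. The cost is nonnegative for $x_2\le1$ and decreasing for $x_2\ge1$. For $t<1$ and $x$ near $0$, the largest feasible value of $x_2$ is reachable. Hence

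$$
\vartheta(t,x)=-|x_1|^{2/3}\big(1+|x_1|^{2/3}\big)^2,
$$

and $(\bar{\mathbf x},\bar{\mathbf u})$ is optimal. Since $g_1(0)<0$ and $\nabla\varphi(0)=0$, the only multiplier is $\lambda_0=1$, $\nu_1=0$, $\mathbf p\equiv0$.

Let $B(z)$ be the least $b\ge0$ with $b(1+b)^2\ge-z$. For $0<t<1$, both $\operatorname{epi}\vartheta$ and $\operatorname{epi}\vartheta(t,\cdot)$ are locally of the form $S$ in (4.1), with the $C^1$ function $\kappa=B(z)^{3/2}$. Their Clarke normals have zero $z$-component, whereas $\lambda_0=1$.

(b) Take $d=3$, $T=2$, $U=[-1,1]$, $f(x,u)=(0,0,u)$, $\varphi(x)=x_3(1-x_3)$, $g_1(x)=x$, and

$$
Q_1=\{x_2=x_3=0\}\cup\{x_3\ge1,\ |x_1|\ge x_2^2+(x_3-1)^2\}.
$$

Let $t<1$ and let $x$ be near $0$. If $|x_1|<x_2^2$, then $\vartheta(t,x)=+\infty$. Otherwise $\vartheta(t,x)=-b(1+b)$, with $b=(|x_1|-x_2^2)^{1/2}$. In particular $(\bar{\mathbf x},\bar{\mathbf u})$ is optimal.

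Let $B(z)$ now be the least $b\ge0$ with $b(1+b)\ge-z$. For $0<t<1$, the epigraphs are locally of the form $S$ with $\kappa=x_2^2+B(z)^2$. Since $\{\kappa>0\}$ is dense, $S'=S''$ locally. So $N^C_S-N^C_{S'}$ is contained in the $x_1$-axis.

Near $0$, the target $Q_1$ is the $x_1$-axis. Hence every co-state $\mathbf p\equiv\lambda_0\nabla\varphi(0)+\nu_1$ has zero first component. The relation would thus force $\lambda_0=0$ and $\mathbf p=0$, and then $\nu_1=0$, contrary to (i). $\square$

The last example adapts one of Clarke and Vinter [8]. It shows that (3.2) selects among the co-states of the PMP, even when the domain of $\vartheta$ has empty interior.

**Example 4.1.** Take $d=2$, $T=1$, $U=[0,1]$, $f(x,u)=(0,ux_2)$, $\varphi(x)=\max(-x_2,-2x_2)$, and the constraint $\mathbf x_1(1)=0$. Then $\vartheta(t,x)=+\infty$ for $x_1\ne0$, while

$$
\vartheta(t,(0,x_2))=-e^{1-t}x_2\ \ \text{ if }x_2\ge0,\qquad \vartheta(t,(0,x_2))=-2x_2\ \ \text{ if }x_2\le0.
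$$

Corollary 3.2 applies with $\psi(x)=\vartheta(0,(0,x_2))$. The normal PMP allows every constant co-state with $p_2\in[-2,-1]$. At $t=1-\log2$, the epigraph of $\vartheta(t,\cdot)$ is a half-plane, and (3.2) forces $p_2=-2$.

## 5. SENSITIVITY RELATIONS FOR A BACKWARD INVARIANT FAMILY OF SETS

We now consider a system $\dot{\mathbf y}=F(t,\mathbf y,\mathbf u)$ in $\mathbb R^N$, where $U$ satisfies (H₀) and $F$ has the properties listed in (H₁). The constraints are

$$
c_i(\mathbf y(\theta_i))\in Q_i\quad(i\in I),\qquad h(t,\mathbf y(t))\le0\quad(t\in[0,T]).\tag{5.1}
$$

Here $I$ is finite and the times $\theta_i\in(0,T]$ need not be distinct. The maps $c_i$ and $h$ are locally Lipschitz, and the sets $Q_i$ are arbitrary. We put $\mathcal H^F(t,y,P):=\max_{u\in U}\langle-P,F(t,y,u)\rangle$.

A family $(E(\sigma))_{\sigma\in\mathbb T}$ of subsets of $\mathbb R^N$ is called *backward invariant* if $E(T^+)=\mathbb R^N$ and the following holds.

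**(H_E)** Let $\sigma<\sigma'$ be dates. If a trajectory satisfies $\mathbf y(\sigma')\in E(\sigma')$, and satisfies all the constraints (5.1) at the times $s$ with $\sigma\le s<\sigma'$, then $\mathbf y(\sigma)\in E(\sigma)$.

We write $\mathcal E:=\{(t,y)\mid t\in[0,T],\ y\in E(t)\}$.

**Theorem 5.1.** *Let $(E(\sigma))$ be backward invariant, and let the process $(\bar{\mathbf y},\bar{\mathbf u})$ satisfy (5.1). Suppose that*

$$
\chi(\bar{\mathbf y}(0))\notin\operatorname{int}\chi(E(0)\cap\mathcal O)\tag{5.2}
$$

*for some locally Lipschitz map $\chi:\mathbb R^N\to\mathbb R^n$ and some neighborhood $\mathcal O$ of $\bar{\mathbf y}(0)$.*

*Then there exist $\pi\in\mathbb R^n$, $\nu_i\in N_{Q_i}(c_i(\bar{\mathbf y}(\theta_i)))$ and a measure $\mu\ge0$ supported in $\{t\mid h(t,\bar{\mathbf y}(t))=0\}$, not all zero. There also exist $M\in\partial\chi(\bar{\mathbf y}(0))$, $M_i\in\partial c_i(\bar{\mathbf y}(\theta_i))$, and measurable selections $A(t)\in\partial_yF(t,\bar{\mathbf y}(t),\bar{\mathbf u}(t))$ a.e. and $\boldsymbol\gamma(t)\in\bar\partial_yh(t,\bar{\mathbf y}(t))$ $\mu$-a.e., such that the solution of*

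$$
\mathbf P(\sigma)=\sum_{\theta_i\ge\sigma}M_i^\top\nu_i+\int_{\{s\ge\sigma\}}\boldsymbol\gamma\,d\mu+\int_{\underline\sigma}^TA(s)^\top\mathbf P(s)\,ds\tag{5.3}
$$

*has the following properties:*

*(i) $\mathbf P(0)=M^\top\pi$;*

*(ii) $\langle-\mathbf P(t),\dot{\bar{\mathbf y}}(t)\rangle=\mathcal H^F(t,\bar{\mathbf y}(t),\mathbf P(t))$ for a.e. $t$;*

*(iii) $\big(\mathcal H^F(\underline\sigma,\bar{\mathbf y}(\sigma),\mathbf P(\sigma)),\mathbf P(\sigma)\big)\in N_{\mathcal E}(\underline\sigma,\bar{\mathbf y}(\sigma))$ for almost every time $\sigma$, and for all dates $0^+\le\sigma\le T$ if $F$ is continuous;*

*(iv) $\mathbf P(\sigma)\in N_{E(\sigma)}(\bar{\mathbf y}(\sigma))$ for $\sigma=0$ and for all dates $\sigma\le T$ with $\mu(\{\underline\sigma\})=0$.*

*Proof.* By (H_E), $\bar{\mathbf y}(\sigma)\in E(\sigma)$ for all $\sigma$. Fix a ball containing the $2$-neighborhood of $\bar{\mathbf y}([0,T])$. On this ball, let $L\ge1$ bound $\|F\|$, the Lipschitz constant of $F$ in $y$, and the Lipschitz constants of $\chi$, $c_i$ and $h$. Let $\mathcal R$ be the set of times in $(0,T)\setminus\{\theta_i\mid i\in I\}$ at which $\bar{\mathbf y}$ is differentiable. For a control $\mathbf u$, set

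$$
\delta_{\mathbf u}(t):=F(t,\bar{\mathbf y}(t),\mathbf u(t))-F(t,\bar{\mathbf y}(t),\bar{\mathbf u}(t)).
$$

The proof has six steps. Step 1 defines approximate multipliers, Steps 2–5 construct them, and Step 6 passes to the limit.

**Step 1. Approximate multipliers.** Let $\mathcal Z$ be the set of tuples $Z=(\pi,(\nu_i),\lambda,M,(M_i),A,\omega)$ such that:

- $\lambda\in\mathbb R$ and $\|(\pi,(\nu_i),\lambda)\|=1$;
- the matrices $M$, $M_i$ and the matrix function $A\in L^\infty(0,T)$ have operator norm at most $L$;
- $\omega$ is a probability measure on $[0,T]\times\mathbb B(0;L)$.

With the weak* topologies for $A$ and $\omega$, the set $\mathcal Z$ is compact and metrizable. For $Z\in\mathcal Z$, let $X(t,s)$ be the transition matrix of $A$, and define

$$
\eta(B):=\sum_{\theta_i\in B}M_i^\top\nu_i+\lambda\int_{B\times\mathbb B(0;L)}\gamma\,d\omega(t,\gamma),\qquad
\mathbf P_Z(\sigma):=\int_{\{t\ge\sigma\}}X(t,\underline\sigma)^\top d\eta(t).\tag{5.4}
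$$

We use four kinds of *tests*. Each comes with an inequality, depending on constants $C$ and $\varepsilon$.

- **(T1)** A control $\mathbf u$, with the inequality $\int_0^T\langle\mathbf P_Z,\delta_{\mathbf u}\rangle\,dt\ge-C\varepsilon$.
- **(T2)** An index $i$ and $v\in D_{Q_i}(c_i(\bar{\mathbf y}(\theta_i)))$, with $\langle\nu_i,v\rangle\le C$.
- **(T3)** A date $\sigma\le T$ and $v\in D_{E(\sigma)}(\bar{\mathbf y}(\sigma))$, with $\langle\mathbf P_Z(\sigma),v\rangle\le C$.
- **(T4)** A time $\tau\in\mathcal R$ and $v=(v^0,v')\in D_{\mathcal E}(\tau,\bar{\mathbf y}(\tau))$, with $\langle\mathbf P_Z(\tau),v'-v^0\dot{\bar{\mathbf y}}(\tau)\rangle\le C$.

For a finite set $\mathcal F$ of tests and $\varepsilon\in(0,1]$, let $\mathcal M(\mathcal F,\varepsilon)$ be the set of $Z\in\mathcal Z$ satisfying the following conditions.

(a) The matrices $M$, $M_i$ and $A(t)$, for a.e. $t$, lie in the closed convex hulls of the generalized Jacobians of $\chi$, $c_i$ and $F(t,\cdot,\bar{\mathbf u}(t))$ over the $\varepsilon$-balls centered at $\bar{\mathbf y}(0)$, $\bar{\mathbf y}(\theta_i)$ and $\bar{\mathbf y}(t)$, respectively. Moreover, $\gamma\in\Gamma_\varepsilon(t,\bar{\mathbf y}(t))$ for every $(t,\gamma)\in\operatorname{supp}\omega$.

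(b) $\lambda\ge-C\varepsilon$, $\ |\lambda|\int h(t,\bar{\mathbf y}(t))\,d\omega\ge-\varepsilon$, and $\|\mathbf P_Z(0)-M^\top\pi\|\le C\varepsilon$.

(c) The inequality of every test in $\mathcal F$ holds.

**Claim.** *There is a constant $C$, depending only on $L,T,N$ and the cardinality of $I$, for which every set $\mathcal M(\mathcal F,\varepsilon)$ is nonempty.*

Fix $\mathcal F$ and $\varepsilon$. The sets shrink as $\varepsilon$ decreases, so we may assume $\varepsilon\|v\|\le1$ for every vector $v$ occurring in $\mathcal F$.

In Steps 2–5, $r>0$ is small. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $r\to0$. They are uniform in time and in the parameter $a\in\Delta_r$, but may depend on $\mathcal F$ and $\varepsilon$. The constants $C_1,\dots,C_4$ depend only on the quantities named in the Claim.

We suppose that $\max_th(t,\bar{\mathbf y}(t))=0$. If this maximum is negative, all the arcs built below satisfy the pathwise constraint for small $r$. In that case we delete the last component of $\Psi$ and $\widetilde\Psi$, take $\lambda=0$, and let $\omega$ be any Dirac mass allowed by (a).

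**Step 2. A smooth model.** The parameter $a\in\Delta_r$ has one coordinate for each test in $\mathcal F$, together with $2N$ *terminal* coordinates and a slack coordinate $a_0$.

Let $\mathcal C$ index the tests (T1), with controls $\mathbf u_k$. Let $\mathcal K_i$ index the tests (T2) attached to $i$. Let $\mathcal J$ index the terminal coordinates and the tests (T3) and (T4). Each $k\in\mathcal J$ has a date $\sigma_k$ and a vector $b_k$:

- for the terminal coordinates, $\sigma_k=T^+$, and $b_k$ runs through the canonical basis vectors and their opposites;
- for a test $(\sigma_k,v_k)$ of type (T3), $b_k:=\varepsilon v_k$;
- for a test $(\tau_k,v_k)$ of type (T4), $\sigma_k:=\tau_k$ and $b_k:=\varepsilon(v_k'-v_k^0\dot{\bar{\mathbf y}}(\tau_k))$.

In all cases $\|b_k\|\le1+L$.

A superscript $\rho$ denotes mollification in $y$ with radius $\rho:=r^2$. Set

$$
\mathcal G(t,\xi,a):=F^\rho(t,\bar{\mathbf y}(t)+\xi,\bar{\mathbf u}(t))-F^\rho(t,\bar{\mathbf y}(t),\bar{\mathbf u}(t))+\sum_{k\in\mathcal C}a_k\delta_{\mathbf u_k}(t),
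$$

and define $\boldsymbol\xi(t;a)$ and $\xi_{\rm in}(a)$ by

$$
\boldsymbol\xi(t)=\sum_{k\in\mathcal J:\ \sigma_k>t}a_kb_k-\int_t^T\mathcal G(s,\boldsymbol\xi(s),a)\,ds,\qquad
\xi_{\rm in}=\boldsymbol\xi(0)+\sum_{k\in\mathcal J:\ \sigma_k=0}a_kb_k.\tag{5.5}
$$

These quantities are smooth in $a$, vanish at $a=0$, and are $O(r)$.

For $s,s'\in[0,T]$ with $|s-s'|\le3r$, put

$$
G_{s,s'}(a):=h^\rho\big(s',\bar{\mathbf y}(s')+\boldsymbol\xi(s;a)\big).
$$

These functions are bounded and equi-Lipschitz on $\Delta_r$. By the Arzelà–Ascoli theorem, finitely many of them, $G_j=G_{s_j,s_j'}$ with $1\le j\le J$, form an $r^2$-net of the family for the uniform norm. Choose $\beta>0$ with $\beta\log J\le r^2$, and set

$$
G:=\beta\log\sum_je^{G_j/\beta},\qquad\omega_j:=e^{(G_j-G)/\beta}.
$$

Then $\sum_j\omega_j=1$ and $\nabla G=\sum_j\omega_j\nabla G_j$. Since $-\sum_j\omega_j\log\omega_j\le\log J$, we also have

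$$
\Big|G-\sup_{s,s'}G_{s,s'}\Big|\le r^2,\qquad\sum_j\omega_jG_j\ge G-r^2.\tag{5.6}
$$

In particular $G(0)=O(r^2)$ and $G(a)=O(r)$. The smooth model is

$$
\Psi(a):=\begin{pmatrix}
\chi(\bar{\mathbf y}(0))-\chi^\rho(\bar{\mathbf y}(0)+\xi_{\rm in}(a))\\[2pt]
\Big(c_i^\rho(\bar{\mathbf y}(\theta_i)+\boldsymbol\xi(\theta_i;a))-c_i(\bar{\mathbf y}(\theta_i))-\varepsilon\sum_{k\in\mathcal K_i}a_kv_k\Big)_{i\in I}\\[2pt]
G(a)+a_0
\end{pmatrix}.
$$

It satisfies $\Psi(0)=O(r^2)$.

**Step 3. Broken trajectories.** Divide $[0,T]$ into equal intervals. At the start of each one, place consecutive subintervals of relative lengths $a_k$, $k\in\mathcal C$. Let $B_k(a)$ be the union of the $k$-th subintervals, so that $B_k(a)$ has measure $a_kT$. Set $\mathbf u_a:=\mathbf u_k$ on $B_k(a)$, and $\mathbf u_a:=\bar{\mathbf u}$ elsewhere.

For $\phi\in L^1$, the integral $\int_s^t(\mathbf 1_{B_k(a)}-a_k)\phi$ tends to zero with the mesh, uniformly in $s,t,a$. This is clear for step functions and follows in general by density. We fix the mesh so that these integrals have norm at most $r^2$ for $\phi=\delta_{\mathbf u_k}$.

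By an *arc* we mean a solution of $\dot{\mathbf y}=F(t,\mathbf y,\mathbf u_a)$ on $[0,T]$. Arcs depend continuously on their initial time, their initial point and $a$, because the measure of $\{\mathbf u_a\ne\mathbf u_{a'}\}$ tends to zero as $a'\to a$.

If an arc $\mathbf y$ is within $O(r)$ of $\bar{\mathbf y}$ at one time, it is so at all times, by Gronwall's lemma. On $B_k(a)$ we then have $F(t,\mathbf y,\mathbf u_a)-F(t,\mathbf y,\bar{\mathbf u})=\delta_{\mathbf u_k}(t)+O(r)$. Hence the deviation $\mathbf d=\mathbf y-\bar{\mathbf y}$ satisfies

$$
\mathbf d(t')-\mathbf d(t)=\int_t^{t'}\mathcal G(s,\mathbf d(s),a)\,ds+O(r^2).\tag{5.7}
$$

The integrand is $O(r)$, so that

$$
\mathbf d(t')-\mathbf d(t)=O(r^2)\qquad\text{when }|t'-t|\le3r.\tag{5.8}
$$

For each test of type (T2)–(T4), fix a map $\Theta_k$ as in Definition 2.1. List the distinct dates among $0$ and the $\sigma_k$ in decreasing order. We take $r$ so small that, for each time $\tau$ of a test (T4), the interval $[\tau-3r,\tau+3r]$ lies in $(0,T)$, contains no $\theta_i$, and contains no time of a listed date other than $\tau$.

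Start at the date $T^+$ with the current point $\bar{\mathbf y}(T)$. At each listed date $\sigma$, proceed as follows.

1. If $\sigma=T^+$, add $\sum_{\sigma_k=T^+}a_kb_k$ to the current point. Otherwise apply to it, in a fixed order, the maps $\Theta_k(\varepsilon a_k,\cdot)$ of the tests (T3) dated $\sigma$. Call the result $y$.
2. Apply to $(\underline\sigma,y)$, in a fixed order, the maps $\Theta_k(\varepsilon a_k,\cdot)$ of the tests (T4) dated $\sigma$, if there are any. Call the result $(\tau',y')$.
3. Let $\mathbf y_\sigma$ be the arc through $(\tau',y')$. Its value at the next listed date becomes the current point.

Let $y_{\rm in}(a)$ be the point $y$ obtained at the date $0$. By induction on the dates, all the arcs are within $O(r)$ of $\bar{\mathbf y}$. For small $r$, the construction is therefore well defined and continuous in $a$. By (2.1), $|\tau'-\underline\sigma|\le2r$.

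For $t\in[0,T]$, put $\mathbf y_a(t):=\mathbf y_\sigma(t)$, where $\sigma$ is the smallest listed date with $\sigma>t$. We compare this broken trajectory with the model.

At a date $\sigma=\tau$ carrying tests (T4), relation (5.8) gives $\mathbf y_\tau(\tau)-\bar{\mathbf y}(\tau)=y'-\bar{\mathbf y}(\tau')+O(r^2)$. Since $\bar{\mathbf y}$ is differentiable at $\tau$, it follows that

$$
\mathbf y_\tau(\tau)-y=(y'-y)-(\tau'-\tau)\dot{\bar{\mathbf y}}(\tau)+o(r).
$$

Combine this with (2.1). At every listed date $\sigma$, the total jump from the incoming point to $\mathbf y_\sigma(\underline\sigma)$ differs from $\sum_{\sigma_k=\sigma}a_kb_k$ by at most

$$
(1+L)\,\varepsilon\sum_{\sigma_k=\sigma}a_k+o(r).
$$

Together with (5.7), this shows that $\mathbf y_a-\bar{\mathbf y}$ and $y_{\rm in}-\bar{\mathbf y}(0)$ solve (5.5) up to a total error of at most $(1+L)\varepsilon r+o(r)$. By Gronwall's lemma, for small $r$,

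$$
\|\mathbf y_a(t)-\bar{\mathbf y}(t)-\boldsymbol\xi(t;a)\|\le C_1\varepsilon r,\qquad
\|y_{\rm in}(a)-\bar{\mathbf y}(0)-\xi_{\rm in}(a)\|\le C_1\varepsilon r,\tag{5.9}
$$

where $C_1:=(2+L)e^{LT}$. This constant does not depend on the number of tests, because $\sum_ka_k\le r$.

**Step 4. A continuous map without zeros.** Apply the maps $\Theta_k(\varepsilon a_k,\cdot)$, $k\in\mathcal K_i$, successively to $c_i(\bar{\mathbf y}(\theta_i))$. This gives a point $\hat c_i(a)\in Q_i$, continuous in $a$, at distance at most $\varepsilon r$ from $c_i(\bar{\mathbf y}(\theta_i))+\varepsilon\sum_{k\in\mathcal K_i}a_kv_k$.

By (5.2), there is $\chi_*\notin\chi(E(0)\cap\mathcal O)$ with $\|\chi_*-\chi(\bar{\mathbf y}(0))\|\le r^2$. With $C_2:=LC_1+1$, define

$$
\widetilde\Psi(a):=\Big(\chi_*-\chi(y_{\rm in}(a)),\ \ \big(c_i(\mathbf y_a(\theta_i))-\hat c_i(a)\big)_{i\in I},\ \ G(a)+a_0+C_2\varepsilon r\Big).
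$$

This map is continuous. By (5.9), for small $r$,

$$
\|\Psi(0)\|+\|\widetilde\Psi(a)-\Psi(a)\|\le C_3\varepsilon r\qquad\forall a\in\Delta_r.\tag{5.10}
$$

Suppose that $\widetilde\Psi(a)=0$. Then $c_i(\mathbf y_a(\theta_i))\in Q_i$ for all $i$, and $G(a)\le-C_2\varepsilon r$. By (5.6) and (5.9), for every $t$,

$$
h(t,\mathbf y_a(t))\le G_{t,t}(a)+LC_1\varepsilon r+O(r^2)\le-\varepsilon r+O(r^2)<0.
$$

When the tests (T4) at a time $\tau$ produce $\tau'>\tau$, the constraint must also be checked along $\mathbf y_\tau$ on $[\tau,\tau']$. Let $s'$ lie in this interval and put $s:=\tau-r$. Then $|s-s'|\le3r$ and $\mathbf y_a(s)=\mathbf y_\tau(s)$. By (5.8) and (5.9),

$$
h(s',\mathbf y_\tau(s'))\le G_{s,s'}(a)+LC_1\varepsilon r+O(r^2)<0.
$$

Thus each arc satisfies all the constraints met while it is followed backward from $(\tau',y')$ to the next listed date.

We now argue by induction, starting from $E(T^+)=\mathbb R^N$. Suppose that the current point at the date $\sigma$ is in $E(\sigma)$. Operation 1 keeps it in $E(\sigma)$. Operation 2, when it is performed, preserves $\mathcal E$ and so gives $y'\in E(\tau')$. By (H_E), operation 3 then gives a point of the set attached to the next listed date.

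It follows that $y_{\rm in}(a)\in E(0)$. For small $r$ this point is also in $\mathcal O$. But $\chi(y_{\rm in}(a))=\chi_*$, which contradicts the choice of $\chi_*$. Hence $\widetilde\Psi$ has no zero on $\Delta_r$.

**Step 5. Proof of the Claim.** By Lemma 2.3 and (5.10), there are $a\in\Delta_r$ and a unit vector $\Lambda=(\pi,(\nu_i),\lambda)$ such that

$$
\langle\Lambda,\partial_k\Psi(a)\rangle\ge-C_3\varepsilon\qquad\text{for all }k.\tag{5.11}
$$

At this value of $a$, set

$$
M:=D\chi^\rho(\bar{\mathbf y}(0)+\xi_{\rm in}),\qquad
M_i:=Dc_i^\rho(\bar{\mathbf y}(\theta_i)+\boldsymbol\xi(\theta_i)),\qquad
A(t):=D_yF^\rho(t,\bar{\mathbf y}(t)+\boldsymbol\xi(t),\bar{\mathbf u}(t)).
$$

Let $\omega$ give the mass $\omega_j(a)$ to the point $\big(s_j,\nabla_yh^\rho(s_j',\bar{\mathbf y}(s_j')+\boldsymbol\xi(s_j))\big)$. This defines $Z\in\mathcal Z$.

The derivative of a mollified map is an average of nearby derivatives, so (a) holds for small $r$. Moreover, by (5.6),

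$$
\int h(t,\bar{\mathbf y}(t))\,d\omega=\sum_j\omega_jG_j(a)+O(r)\ge G(a)-O(r)\ge-\varepsilon
$$

for small $r$. For the slack coordinate, (5.11) gives $\lambda\ge-C_3\varepsilon$. For $k\in\mathcal K_i$, it gives $\langle\nu_i,v_k\rangle\le C_3$.

To treat the other coordinates, put

$$
\mathbf R(\sigma):=-X(0,\underline\sigma)^\top M^\top\pi+\int_{\{t<\sigma\}}X(t,\underline\sigma)^\top d\eta(t),
$$

and differentiate (5.5). For $k\in\mathcal J$, we have $\partial_k\boldsymbol\xi(t)=X(t,\underline{\sigma_k})b_k$ if $t<\sigma_k$, and $\partial_k\boldsymbol\xi(t)=0$ otherwise. Also $\partial_k\xi_{\rm in}=X(0,\underline{\sigma_k})b_k$. For $k\in\mathcal C$, we have $\partial_k\boldsymbol\xi(t)=-\int_t^TX(t,s)\delta_{\mathbf u_k}(s)\,ds$ and $\partial_k\xi_{\rm in}=\partial_k\boldsymbol\xi(0)$. Hence (5.11) reads

$$
\langle\mathbf R(\sigma_k),b_k\rangle\ge-C_3\varepsilon\quad(k\in\mathcal J),\qquad
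\int_0^T\langle\mathbf R,\delta_{\mathbf u_k}\rangle\,dt\le C_3\varepsilon\quad(k\in\mathcal C).\tag{5.12}
$$

The terminal coordinates give $\|\mathbf R(T^+)\|\le\sqrt N\,C_3\varepsilon$. Since $\mathbf R(\sigma)+\mathbf P_Z(\sigma)=X(T,\underline\sigma)^\top\mathbf R(T^+)$, we obtain

$$
\|\mathbf R(\sigma)+\mathbf P_Z(\sigma)\|\le C_4\varepsilon\qquad\text{for every date }\sigma.
$$

As $\mathbf R(0)=-M^\top\pi$, this completes (b). We may also replace $\mathbf R$ by $-\mathbf P_Z$ in (5.12), using $\|b_k\|\le1+L$ and $\|\delta_{\mathbf u_k}\|\le2L$. With $C:=C_3+(1+L+2LT)C_4$, this gives the inequalities (T1), and $\langle\mathbf P_Z(\sigma_k),b_k\rangle\le C\varepsilon$ for $k\in\mathcal J$. Division by $\varepsilon$ gives the inequalities (T3) and (T4). The Claim is proved.

**Step 6. Passage to the limit.** The sets $\mathcal M(\mathcal F,\varepsilon)$ shrink as $\mathcal F$ grows and $\varepsilon$ decreases. By the Claim, their closures have the finite intersection property, so they have a common point $Z\in\mathcal Z$. For every finite set $\mathcal F$ of tests, this single point is the limit of a sequence $Z_j\in\mathcal M(\mathcal F,1/j)$.

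*Analysis of (a) and (b).* Upper semicontinuity and convexity of the generalized Jacobians give the required inclusions for $M$ and $M_i$. Together with Mazur's lemma, they give the inclusion for $A$.

Every point $(t,\gamma)\in\operatorname{supp}\omega$ is a limit of points in the supports of the approximating measures. Hence $\gamma\in\Gamma_\varepsilon(t,\bar{\mathbf y}(t))$ for all $\varepsilon>0$, that is, $\gamma\in\bar\partial_yh(t,\bar{\mathbf y}(t))$.

By (b), $\lambda\ge0$. Let $\mu$ be $\lambda$ times the first marginal of $\omega$, and let $\boldsymbol\gamma(t)$ be the conditional mean of $\gamma$ given $t$. By convexity, $\boldsymbol\gamma(t)\in\bar\partial_yh(t,\bar{\mathbf y}(t))$ for $\mu$-a.e. $t$. Condition (b) also gives $\int h(t,\bar{\mathbf y}(t))\,d\mu\ge0$, so $\mu$ is supported in the active set. Since $\mu([0,T])=\lambda$, the triple $(\pi,(\nu_i),\mu)$ is nonzero. By Fubini's theorem, $\mathbf P:=\mathbf P_Z$ solves (5.3).

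Bounded weak* convergence of the coefficients implies uniform convergence of the transition matrices. The functions $\mathbf P_{Z_j}$ are uniformly bounded, and (5.4) shows that

$$
\mathbf P_{Z_j}(\sigma)\to\mathbf P(\sigma)\qquad\text{if }\sigma=0\text{ or }\mu(\{\underline\sigma\})=0.\tag{5.13}
$$

In particular, (i) holds.

*Analysis of (T1).* By dominated convergence, $\int_0^T\langle\mathbf P,\delta_{\mathbf u}\rangle\,dt\ge0$ for every control $\mathbf u$. Take $\mathbf u$ equal to a point of a countable dense subset of $U$ on an interval, and equal to $\bar{\mathbf u}$ elsewhere. Lebesgue's differentiation theorem and continuity in $u$ then give (ii).

*Analysis of (T2) and (T3).* For a date as in (5.13), we obtain $\langle\mathbf P(\sigma),v\rangle\le C$ for all $v\in D_{E(\sigma)}(\bar{\mathbf y}(\sigma))$. If $v\in T_{E(\sigma)}(\bar{\mathbf y}(\sigma))$, this applies to $Rv$ for every $R>0$. Hence $\langle\mathbf P(\sigma),v\rangle\le0$, which is (iv). The same argument gives $\nu_i\in N_{Q_i}(c_i(\bar{\mathbf y}(\theta_i)))$.

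*Analysis of (T4).* Let $\mathcal R'$ be the set of $\tau\in\mathcal R$ at which (ii) holds and $\mu(\{\tau\})=0$. It has full measure. For $\tau\in\mathcal R'$,

$$
v^0\,\mathcal H^F(\tau,\bar{\mathbf y}(\tau),\mathbf P(\tau))+\langle\mathbf P(\tau),v'\rangle\le C\qquad\forall(v^0,v')\in D_{\mathcal E}(\tau,\bar{\mathbf y}(\tau)).\tag{5.14}
$$

Scaling as above gives (iii) on $\mathcal R'$.

Suppose finally that $F$ is continuous. Let $0^+\le\sigma\le T$, put $t:=\underline\sigma$, and take $v\in T_{\mathcal E}(t,\bar{\mathbf y}(t))$ and $R>0$. By (2.2), inequality (5.14) applies to $Rv$ at every $\tau\in\mathcal R'$ close to $t$. Let $\tau\uparrow t$ if $\sigma=t$, and $\tau\downarrow t$ if $\sigma=t^+$. In both cases $\mathbf P(\tau)\to\mathbf P(\sigma)$. Since $\mathcal H^F$ is continuous,

$$
v^0\,\mathcal H^F(t,\bar{\mathbf y}(t),\mathbf P(\sigma))+\langle\mathbf P(\sigma),v'\rangle\le C/R.
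$$

Letting $R\to\infty$ completes the proof of (iii). $\square$

## 6. PROOF OF THE MAIN RESULTS (THEOREMS 3.1 AND 3.3)

*Proof of Theorem 3.1.* We apply Theorem 5.1 with $y=(x,z)$, $F=(f,-\ell)$ and $\bar{\mathbf y}=(\bar{\mathbf x},\bar{\mathbf z})$. The constraints are those of (1.1), together with

$$
c_0(y):=\varphi(x)-z\in(-\infty,0]\qquad\text{at the time }\theta_0:=T.
$$

For $\sigma\le T$, put $E(\sigma):=\operatorname{epi}\vartheta(\sigma,\cdot)$. Then $\mathcal E=\operatorname{epi}\vartheta$.

To check (H_E), consider a trajectory as in that condition. If $\sigma'\le T$, concatenation of controls gives

$$
\vartheta(\sigma,\mathbf x(\sigma))\le\int_{\underline\sigma}^{\underline{\sigma'}}\ell\,ds+\vartheta(\sigma',\mathbf x(\sigma'))\le\int_{\underline\sigma}^{\underline{\sigma'}}\ell\,ds+\mathbf z(\sigma')=\mathbf z(\sigma).
$$

If $\sigma'=T^+$, the same inequalities hold with $\varphi(\mathbf x(T))$ in place of $\vartheta(\sigma',\mathbf x(\sigma'))$, by the constraint $c_0\le0$.

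By optimality, $(x_0,z)\notin E(0)$ for $z<\bar{\mathbf z}(0)$. Thus (5.2) holds with $\chi$ equal to the identity. Let $\lambda_0:=\nu_0$, which is nonnegative by Lemma 2.2.

Only $c_0$ depends on $z$. Hence (5.3) gives $\mathbf P(\sigma)=(\mathbf p(\sigma),-\lambda_0)$ for $\sigma\le T$. Since $H=\langle-\mathbf P,F\rangle$, the $x$-component $\boldsymbol\beta$ of $-A^\top\mathbf P$ belongs to $\partial_xH$. The $x$-component of (5.3) is therefore the co-state equation (ii).

If $\lambda_0$, all the $\nu_i$ and $\mu$ vanished, we would have $\mathbf P\equiv0$ and $\pi=\mathbf P(0)=0$, which is excluded. We may thus normalize as in (i). Assertions (iii), (iv) and (v) are assertions (ii), (iii) and (iv) of Theorem 5.1.

For (vi), take instead $\chi(x,z):=\psi(x)-z$. This function vanishes at $\bar{\mathbf y}(0)$ and is nonpositive on $E(0)$ near that point, so (5.2) holds. The identity $\mathbf P(0)=M^\top\pi$ gives $\pi=\lambda_0$ and $\mathbf p(0)\in\lambda_0\partial\psi(x_0)$. The rest of the argument is unchanged. $\square$

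*Proof of Corollary 3.2.* Take the multipliers given by (vi), and suppose that $\lambda_0=0$. Then $\mathbf p(0)=0$. Moreover $\mathbf p$ is absolutely continuous on $[0,T]$, with $\|\dot{\mathbf p}\|\le L\|\mathbf p\|$ for a Lipschitz constant $L$ of $f$. So $\mathbf p\equiv0$ and $\gamma_1=\mathbf p(T)=0$. By (3.3), $\nu_1=0$, which contradicts (i). Hence $\lambda_0>0$, and we divide (3.1) and (3.2) by $\lambda_0$. $\square$

*Proof of Theorem 3.3.* Take $y=(x,z,\zeta)$, $F=(f,-\ell,0)$ and $\bar{\mathbf y}=(\bar{\mathbf x},\bar{\mathbf z},0)$. Impose the constraints

$$
g_i(\mathbf x(t_i))-\zeta\le0,\qquad\varphi(\mathbf x(T))-\mathbf z(T)-\zeta\le0,\qquad h(t,\mathbf x(t))-\zeta\le0.
$$

The last one is omitted if (1.1) has no pathwise constraint. For $\sigma\le T$, put $E(\sigma):=\operatorname{epi}w(\sigma,\cdot,\cdot)$. Condition (H_E) again follows by concatenation of controls.

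If $w(0,x_0,\bar{\mathbf z}(0))$ were negative, some admissible process would have a cost smaller than $\bar{\mathbf z}(0)$. Hence $(x_0,\bar{\mathbf z}(0),\zeta)\notin E(0)$ for $\zeta<0$, and (5.2) holds with $\chi$ equal to the identity.

Equation (5.3) now gives $\mathbf P(\sigma)=(\mathbf p(\sigma),-\lambda_0,-\mathbf q(\sigma))$ for $\sigma\le T$. Assertions (i)–(iii) of Theorem 3.1 follow as before. Each $E(\sigma)$ is the epigraph of a locally Lipschitz function, and so is $\mathcal E$ over each interval $(t_{i-1},t_i)$. By (2.3), assertions (iii) and (iv) of Theorem 5.1 become (3.4) and (3.5). $\square$
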